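# Generating an Order Statistic with Logarithmically Many Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network needs at least $N-1$ neurons to compute the $r$-th smallest of $N$ independent uniforms. We show that $\mathcal O(\ln N)$ neurons generate this order statistic (OS) exactly in law. The network has skip connections and unrestricted real weights, and reads $\mathcal O(N)$ uniform seeds, which are not counted as neurons. When $r/N$ stays away from $1/2$, we prove that $\Omega(\ln N)$ neurons are necessary for any number of seeds. In the same model, $\mathcal O(d\ln N)$ neurons generate the $d$ largest OS jointly, to any accuracy in total variation. For one exponential variable at Wasserstein error $\varepsilon$, the least number of neurons is $\Theta(\ln\ln(1/\varepsilon))$ and the least number of weights is $\Theta(\sqrt{\ln(1/\varepsilon)})$. The neuron lower bounds come from an approximate Ehrhard inequality for low-dimensional projections of the cube.

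## 1 Introduction

Simulation of ranked data often concerns only a few ranks, such as a maximum, a quantile or the top of a list. Pachebat [2025] studies ReLU generators of uniform OS, with experiments on the $d\le 50$ largest of $N=1000$ values. Each of the two capacity bounds in that paper is dominated by a scalar block. In Schucany's recursion, the map $u^{1/m}$ is given about $\varepsilon^{-m}$ neurons. In Sukhatme's representation, the map $-\ln(1-u)$ is given $\mathcal O(\varepsilon^{-2}\ln(1/\varepsilon))$ neurons.

We determine how small these blocks can be. The two standard approaches each meet a barrier. Selecting an OS from $N$ samples takes $\Omega(N)$ neurons. Transforming a single seed into an exponential takes $\Omega(\ln(1/\varepsilon))$ neurons, by the piece-counting argument of Bailey and Telgarsky [2018]. A generator, however, only has to produce the right law, and it may read many seeds. This freedom reduces both neuron counts exponentially.

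The reason is that a ReLU fed with a sum of many uniforms has a mean response that is a polynomial of high degree. Four such neurons give an unbiased estimator of any polynomial, and an unbiased estimator of a density suffices for exact rejection sampling.

**Contributions.** (i) An exact generator of any single uniform OS with $\mathcal O(\ln N)$ neurons; (ii) a matching lower bound when $r/N$ is bounded away from $1/2$, which covers Schucany's block; (iii) a generator of the top $d$ OS with $\mathcal O(d\ln N)$ neurons at every positive accuracy; (iv) the optimal orders of neurons and of weights for Sukhatme's exponential block. All results concern the law of the output, in the model below.

## 2 Background

**Generators.** Let $\sigma(x)=\max(x,0)$. A generator reads $s$ independent $\mathrm{Unif}(0,1)$ *seeds*. Each of its $k$ *neurons* applies $\sigma$ to an affine function of the seeds and of earlier neurons. The output is affine in the seeds and neurons. The *weights* are the nonzero coefficients of these affine maps, and may be any real numbers.

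Skip connections are allowed, as in Yarotsky [2017]. A scalar generator can be made strictly layered with $\mathcal O(k^2)$ neurons, by carrying forward its neurons and the $k+1$ linear forms of the seeds that it uses.

We write $\mathcal W_1$ for the Wasserstein distance, that is, the least expected $L_1$ error over couplings. The letters $c,C$ denote positive absolute constants. The symbol $S_j$ denotes a sum of $j$ fresh seeds, with $S_0=0$.

**The two scalar blocks.** Let $U_{1:N}\le\dots\le U_{N:N}$ be the OS of $N$ independent uniforms. With $a=r-1$ and $b=N-r$, the density of $U_{r:N}$ is

$$f(x)=c_\star x^a(1-x)^b,\qquad c_\star=\frac{N!}{a!\,b!}.\tag{1}$$

Schucany [1972] obtains the OS as products of independent factors $W^{1/m}$, with $W$ uniform. Such a factor has the law of $U_{m:m}$. Sukhatme [1937] obtains them from weighted sums of independent $\mathrm{Exp}(1)$ variables. In both schemes only the law of the block matters, so any generator of that law can be substituted.

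**Computing an OS.** A network that computes $u\mapsto u_{r:N}$ on $[0,1]^N$ has at least $N-1$ neurons. Otherwise some vector $v$, with $v_i\ne v_j$ for some $i,j$, is orthogonal to the input weights of every neuron, and the network is affine along $v$. But $u_{r:N}$ has a kink along $v$ at a point where only coordinates $i,j$ tie for rank $r$.

## 3 Theory

We give the results here and prove them in Appendix C.

**Theorem 1 (Exact generator).** *For $N\ge2$ and $1\le r\le N$, some generator with $\mathcal O(\ln N)$ neurons and $\mathcal O(N)$ seeds and weights has exactly the law of $U_{r:N}$.*

**Theorem 2 (Lower bound).** *Every exact generator of $U_{r:N}$ has at least $N$ seeds and $N$ weights. Moreover, for each $\eta>0$ there is $C_\eta$ with the following property. If $|r/N-1/2|\ge\eta$, every generator within $e^{-C_\eta N}$ of $U_{r:N}$, in $\mathcal W_1$ or in total variation, has*

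$$k\ \ge\ \tfrac14\log_2N-C_\eta\tag{2}$$

*neurons, whatever its number of seeds.*

Thus Schucany's factor $W^{1/m}$ costs $\Theta(\ln m)$ neurons at zero error. The bound (2) rests on the following inequality, whose error term does not depend on the dimension of the cube.

**Proposition 1 (Approximate Ehrhard inequality).** *Let $U$ be uniform on $[-1,1]^s$, let $H:\mathbb R^s\to\mathbb R^k$ be linear and onto with $k\ge1$, and let $T\ge2$. If $\mathcal K_0,\mathcal K_1\subset\mathbb R^k$ are closed and convex, and $a_j=-\ln\mathbb P(HU\in\mathcal K_j)\le T$, then*

$$-\ln\mathbb P\Big(HU\in\frac{\mathcal K_0+\mathcal K_1}2\Big)\le\Big(\frac{\sqrt{a_0}+\sqrt{a_1}}2\Big)^2+\sqrt T+Ck\ln(kT).\tag{3}$$

**Theorem 3 (Top $d$ generator).** *For $N\ge2$, $1\le d\le N$ and $\varepsilon>0$, some generator with at most $Cd\ln N$ neurons is within $\varepsilon$ of $(U_{N-d+1:N},\dots,U_{N:N})$ in total variation. Its output is always a sorted vector in $[0,1]^d$.*

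By Theorem 2, this order is optimal for fixed $d$ and $\varepsilon\le e^{-CN}$.

**Theorem 4 (Exponential block).** *Let $\mathcal C_s(\varepsilon)$ be the least number of neurons of a generator with at most $s$ seeds that is within $\varepsilon$ of $\mathrm{Exp}(1)$ in $\mathcal W_1$. Put $L=\ln(1/\varepsilon)$. For all sufficiently small $\varepsilon$ and all $s\ge1$,*

$$\max\Big\{\frac{cL}s-s,\ \tfrac14\log_2L-C\Big\}\ \le\ \mathcal C_s(\varepsilon)\ \le\ C\Big(\frac Ls+\ln L\Big).\tag{4}$$

*In particular, $\min_s\mathcal C_s(\varepsilon)=\Theta(\ln L)$. The least number of weights, and the least number of seeds plus neurons, are both $\Theta(\sqrt L)$.*

**Discussion and intuition.** The construction cuts $[0,1]$ into $N^{\mathcal O(1)}$ cells, which $\mathcal O(\ln N)$ neurons can address. Away from the endpoints, the density on a cell is a constant times a polynomial close to $1$. The high-degree part of that polynomial is carried by sums of seeds, which cost weights but no neurons. The usual jump from acceptance to rejection is replaced by a fast continuous slide. The slide deposits a small known density, which we subtract in advance.

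For the lower bound, Proposition 1 says that $t\mapsto\sqrt{-\ln\mathbb P(G\ge t)}$ is nearly convex as long as one affine piece of the generator $G$ dominates the tail. For an exponential, this function is $\sqrt t$, which is strictly concave. Following it down to probability $e^{-T}$ takes $\Omega(T^{1/4})$ pieces, and $k$ neurons create at most $2^k$.

## 4 Discussion

**Related work.** Besides Pachebat [2025], the closest work is Bailey and Telgarsky [2018]. They convert between uniform and Gaussian variables with $\mathrm{polylog}(1/\varepsilon)$ nodes, prove a logarithmic lower bound for one uniform seed, and note that summing seeds helps for a Gaussian target. The case $s=1$ of Theorem 4 is a routine variant of their arguments. Bounds for general targets appear in Perekrestenko et al. [2020] and Yang et al. [2022]. Dutta et al. [2026] approximate the median function with constant depth and linear width.

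We use rejection sampling [von Neumann, 1951] with estimated acceptance probabilities [Łatuszyński et al., 2011], sawtooth maps [Telgarsky, 2016] and bit extraction [Bartlett et al., 1998]. Proposition 1 is modeled on the Gaussian inequality of Ehrhard [1983]. Its proof borrows the maximum-entropy method for volumes of Barvinok and Hartigan [2010] and Barvinok and Rudelson [2021].

**Limitations.** These are representation results, and we report no experiments. The networks use exact arithmetic and very large weights, which can reach $N^{cN}$ in Theorem 1. The saving in that theorem is in neurons only, since $N$ weights are necessary. For the full vector, $d=N$, Theorem 3 is no better than a sorting network. The two optima in Theorem 4 are attained by different networks, and the bounds in (4) do not match when $\sqrt L\lesssim s\ll L/\ln L$.

**Conclusion and outlook.** The neuron counts of both random scalar blocks are now known up to constant factors. The main open case is the median, whose tail lacks the concavity that our lower bound uses. We also do not know whether Theorem 3 holds with $\varepsilon=0$.

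## A Algorithm (Continuous Rejection)

Let $M=2^\ell$ with $\ell\ge1$. The *cells* are the intervals $[i/M,(i+1)/M)$, and a *run* is a union of consecutive cells. A *proposal* is a positive probability density on $[0,1]$ that is constant on each of $\mathcal O(\ell)$ runs. Fix an interval $B=[x_*,x_*+h)\subset[0,1]$ and define

$$\psi(t,y)=\min(\sigma(t),y)+\sigma\big(1-2|t-\tfrac32|-y\big),$$

$$\Gamma(x,\lambda,y)=x_*+\sigma(x-x_*-\sigma(\lambda))-\sigma(x_*-x-\sigma(\lambda))+h\,\psi(\lambda-|x-x_*|,y).$$

> **Algorithm 1: Rejection sampling without jumps**
>
> **Input:** a proposal $p$ with quantile function $Q$; the interval $B$; a speed $K\ge600$; seeds $W_1,W_2,Y$; a subnetwork for line 3.
>
> 1. $Z\leftarrow MQ(W_1)$ and $V\leftarrow|2(Z-\lfloor Z\rfloor)-1|$.
> 2. $i\leftarrow\lfloor Z\rfloor$ and $X_0\leftarrow(i+W_2)/M$.
> 3. From $i$, $X_0$ and fresh seeds, compute $X\in[0,1]$ and $A\in[0,0.99]$.
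> 4. **return** $\Gamma(X,K(V-A),Y)$.

## B Cited Results

**Lemma 1** (Lovász and Vempala [2007], Section 5). *Let $Z\in\mathbb R^k$ be log-concave and isotropic, meaning centered with identity covariance. Its density is at most $(Ck)^{k/2}$ everywhere and at least $C^{-k}$ on the ball of radius $1/9$. Also, $\mathbb P(|Z|\ge t\sqrt k)\le e^{1-t}$.*

**Lemma 2.**

*(a) $\mathcal O(d\ln d)$ comparators sort $d\ge2$ numbers* [Ajtai et al., 1983].

*(b) For a polytope $P\subset\mathbb R^s$ and an affine function $g$, the volume of $P\cap\{g\le t\}$ is piecewise polynomial in $t$ of degree at most $s$. Its breakpoints are among the values of $g$ at the vertices* [Curry and Schoenberg, 1966, applied to a triangulation].

*(c) Lazarević's inequality: $(\sinh t/t)^3\ge\cosh t$ for $t>0$* [Mitrinović, 1970].

## C Proofs

### C.1 Network tools

All signals are bounded, so each can be stored in one shifted neuron. Minima, maxima and absolute values cost $\mathcal O(1)$ neurons and weights. So does the product of a bit $b$ with a signal $|x|\le R$, because

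$$bx=\sigma(x-R(1-b))-\sigma(-x-R(1-b)).$$

If $x$ takes finitely many values, the *ramp* $\sigma(nx)-\sigma(nx-1)$ equals $\mathbf 1\{x>0\}$ for large $n$. Hence each of the following costs $\mathcal O(\ell)$ neurons and weights.

- **(E1)** Computing $\lambda^Ix$ from $x$ and an integer $0\le I<2^\ell$, for a fixed $\lambda>0$. Extract the binary digits of $I$, and multiply by $\lambda^{2^j}$ when digit $j$ is $1$.
- **(E2)** Finding the largest $I<2^\ell$ with $q^I\ge x$, for a fixed $q\in(0,1)$, when $x\in(0,1]$ takes finitely many values. Use binary search.
- **(E3)** Computing $a_ix+b_i$ from $x$ and a cell index $i$, when $(a_i,b_i)$ is constant on each of $\mathcal O(\ell)$ runs.

**Lemma 3 (Unbiased neurons).**

*(a) Let $P$ be a polynomial of degree less than $2m$, with coefficients in $[-1,1]$. There is a network $\hat P$ with input $u\in[0,1]$, four neurons and $\mathcal O(m)$ seeds and weights, such that $\mathbb E\hat P(u)=P(u)$ and $|\hat P|\le(2m)^{C_0m}$. Here $C_0\ge1$ is absolute.*

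*(b) Let $P(u)=\sum_{j=1}^nc_ju^j$ with $|c_j|\le\delta^j$ and $\rho:=\delta(2n)^{C_0}\le1/2$. Then $P$ has an unbiased estimator on $[0,1]$ that is bounded by $2\rho$ and uses $\mathcal O(\ln 2n)$ neurons and $\mathcal O(n)$ seeds and weights.*

*Proof.* For $z\in[0,m+1]^m$, let $\xi_z=\sum_i\sqrt{z_i}\,V_i$ with $V_i$ independent and uniform on $[-1,1]$. Put $\mu_l(z)=\mathbb E\xi_z^{2l}/(2l)!$ and $z^0=(1,\dots,m)$.

We claim that there is $\delta_0=(2m)^{-\mathcal O(m)}$ such that, whenever $|\Delta_1|,\dots,|\Delta_m|\le\delta_0$, some $z$ satisfies

$$\mu_l(z)=\mu_l(z^0)+\Delta_l\qquad(1\le l\le m).\tag{5}$$

Euler's product for $\sinh$ gives

$$M_z(t):=\sum_l\mu_l(z)t^l=\prod_{j\ge1}\Pi_z\Big(\frac t{\pi^2j^2}\Big),\qquad\Pi_z(t)=\prod_{i=1}^m(1+z_it).$$

So the $l$-th coefficient of $\ln M_z$ is $\zeta(2l)\pi^{-2l}$ times that of $\ln\Pi_z$.

Assume $4m\delta_0\le1$. On the complex disc $|t|\le m^{-2}$ we have $|M_{z^0}-1|\le e^{1/6}-1<1/2$. Hence

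$$\omega(t)=\sum_{l\ge1}\omega_lt^l:=\ln\Big(1+\frac{\sum_{l=1}^m\Delta_lt^l}{M_{z^0}(t)}\Big)$$

is bounded there by $4m\delta_0$. Cauchy's estimate gives $|\omega_l|\le4m\delta_0m^{2l}$.

Set $\tilde\omega(t)=\sum_{l=1}^m\omega_l\pi^{2l}t^l/\zeta(2l)$. On $|t|\le1/(20m^2)$ we have $|\tilde\omega|\le4m\delta_0$, and so $|\Pi_{z^0}(e^{\tilde\omega}-1)|\le16m\delta_0$. Let $\Pi$ be the degree-$m$ truncation of $\Pi_{z^0}e^{\tilde\omega}$. Its coefficients differ from those of $\Pi_{z^0}$ by at most $16m\delta_0(20m^2)^m$.

For a suitable $\delta_0=(2m)^{-\mathcal O(m)}$, the monic polynomial $x^m\Pi(-1/x)$ therefore differs from $\prod_i(x-i)$ by less than $2^{-m}$ on $[0,m+1]$. At $\frac12,\frac32,\dots,m+\frac12$, the latter product alternates in sign and has modulus at least $2^{-m}$. Thus $x^m\Pi(-1/x)$ has roots $z_i\in(i-\frac12,i+\frac12)$, and $\Pi=\Pi_z$. Modulo $t^{m+1}$ we get $\ln\Pi_z=\ln\Pi_{z^0}+\tilde\omega$, hence $\ln M_z=\ln M_{z^0}+\omega$. This is (5).

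Now put $y=u+2m^2$ and $R=5m^2$, so that $0\le y+\xi_z\le R$. For $t\in[0,1]$ we have $\mathbb E\sigma(t-S_{n-1})=t^n/n!$. For $n\in\{2m,2m+1\}$, the scaled neuron

$$\nu_{n,z}=R^n\sigma\Big(\frac{y+\xi_z}R-S_{n-1}\Big)\in[0,R^n]$$

therefore has mean $\sum_{l=0}^m\mu_l(z)\,y^{n-2l}/(n-2l)!$.

Write $P=\sum_{j<2m}b_jy^j/j!$, where $|b_j|\le(2m)^{\mathcal O(m)}$. Choose $\lambda=(2m)^{-\mathcal O(m)}$ with $\lambda|b_j|\le\delta_0$ for all $j$. Let $z$ solve (5) with $\Delta_l=\lambda b_{2m-2l}$, and let $z'$ solve it with $\Delta_l=\lambda b_{2m+1-2l}$. Then

$$\hat P=\lambda^{-1}\big(\nu_{2m,z}-\nu_{2m,z^0}+\nu_{2m+1,z'}-\nu_{2m+1,z^0}\big)$$

proves (a).

For (b), group the terms with $m\le j<2m$, for each power of two $m\le n$. Apply (a) to each group divided by $\delta^m$. The sum of the rescaled estimators is bounded by $\sum_m\rho^m\le2\rho$. ∎

**Lemma 4 (Continuous rejection).** *Algorithm 1 is a generator with $\mathcal O(\ell)$ neurons and weights beyond those of line 3. Its law is*

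$$\mathbb E[A\,\delta_X]+K^{-1}\vartheta(x)\,dx+\beta\,\mathrm{Unif}(B)\tag{6}$$

*for some constant $\beta$, where $\vartheta(x)=\mathbb P(x\text{ lies between }X\text{ and }x_*)$.*

*Proof.* Let $x,y\in[0,1]$. We have $\Gamma(x,\lambda,y)=x$ for $\lambda\le0$. As $\lambda$ grows to $|x-x_*|$, the value moves to $x_*$ at unit speed. Afterwards it equals $x_*+h\psi(t,y)$, with $t=\lambda-|x-x_*|$.

For $t$ uniform on $[0,1]$, $\psi(t,Y)$ is the minimum of two independent uniforms. For $t$ uniform on $[1,2]$, it is the maximum of two. These two densities add up to a constant. For $t\ge2$, we have $\psi(t,Y)=Y$. Consequently:

$(*)$ For $\lambda_1\ge3$, the map $\lambda\mapsto\Gamma(x,\lambda,Y)$ sends Lebesgue measure on $[0,\lambda_1]$, averaged over $Y$, to Lebesgue measure between $x$ and $x_*$ plus a multiple of $\mathrm{Unif}(B)$.

Since $p$ is constant on cells, $X_0$ has density $p$, and $V$ is uniform and independent of $(X,A,Y)$. Given $(X,A)$, the variable $K(V-A)$ is negative with probability $A$ and has density $1/K$ on $[0,K(1-A)]$. So $(*)$ gives (6).

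It remains to implement lines 1 and 2. The function $Q$ is continuous with $\mathcal O(\ell)$ affine pieces. Applying $x\mapsto|2x-1|$ to $Q(W_1)$ a total of $\ell+1$ times yields $V$ exactly. Extract the digits of $i$ with ramps of slope $400$, and clip $X$ and $A$ to their stated ranges.

If $V<0.995$, then $Z$ is more than $1/400$ from every integer, and all digits are correct. If $V\ge0.995$, then $K(V-A)\ge3$, and the output is $x_*+hY$ whatever the digits are. The network thus agrees with the algorithm in both cases. ∎

### C.2 Proof of Theorem 1

For bounded $N$ use a sorting network, so assume that $N$ is large. Let $x_0$ be the largest power of $1/2$ with $4Nx_0(2N)^{C_0}\le1/N$. Put $M=x_0^{-2}$ and $q=1-x_0$. Then $\ell=\Theta(\ln N)$ and $x_0\le N^{-3}$. We call $[x_0,1-x_0)$ the *middle*, and the two remaining intervals the *end zones*.

**Step 1: estimating $f$ in the middle.** For a middle cell $i$, let $I,J$ be the largest integers with $q^I\ge(i+1)/M$ and $q^J\ge1-i/M$. Both are less than $M$, so (E2) finds them. Throughout the cell,

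$$q^{I+2}\le x\le q^I,\qquad q^{J+2}\le1-x\le q^J.\tag{7}$$

Thus $x=q^I(1-2x_0u)$ and $1-x=q^J(1-2x_0u')$, where $u,u'\in[0,1]$ are computed by (E1).

Lemma 3(b), with $\delta=2Nx_0$, gives independent unbiased estimators $1+\alpha$ of $(1-2x_0u)^a$ and $1+\alpha'$ of $(1-2x_0u')^b$. They satisfy $|\alpha|,|\alpha'|\le1/N$. With a fresh seed $W$, compute

$$\hat f=c_\star q^{aI+bJ}\Big(1+\alpha+\alpha'+\tfrac12\sigma(|\alpha+\alpha'|-W)-\tfrac12\sigma(|\alpha-\alpha'|-W)\Big).$$

The last two terms average over $W$ to $\alpha\alpha'$, so $\mathbb E\hat f=f(x)$. Both $\hat f$ and $f$ always lie within a factor $1+\mathcal O(1/N)$ of the cell constant $c_\star q^{aI+bJ}$.

**Step 2: choosing $B$ and $p$.** Let $f^*=\max f\in[1,N]$, and let $l$ be the length of the interval $\{f\ge f^*/e\}$. By log-concavity, $\{f\ge f^*e^{-t}\}$ has length at most $l\max(1,t)$. Integrating over the levels gives $1\le2f^*l$. Hence $\{f\ge f^*/e\}$ contains a run $B$ of middle cells whose length $h$ lies in $[1/(3f^*),3/f^*]$. Put

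$$g=f-\tfrac16f^*\mathbf 1_B,\qquad\beta_0=\tfrac16hf^*\in[\tfrac1{18},\tfrac12].$$

Then $f/2\le g\le f$ and $\int g=1-\beta_0$.

On a middle cell, let $\tilde p$ be the least integer power of $1.01$ that is at least $1.02\max(\sup_{\rm cell}g,\,1/N)$. On the end zones, let $\tilde p=4N$. Then

$$\int\tilde p\le1.01\cdot1.02\cdot\tfrac{17}{18}+\mathcal O(1/N)<1.$$

The cell suprema of $g$ form at most four monotone stretches, and $\tilde p$ takes $\mathcal O(\ln N)$ values. So $p=\tilde p/\int\tilde p$ is a proposal. It satisfies $p\ge1.02g$ in the middle, and it gives each end zone the same mass $p_0\ge4Nx_0$.

**Step 3: line 3 in the end zones.** If cell $i$ lies in the left zone, take fresh seeds and set

$$\xi=2W-\sigma(1-S_a),\qquad X=\Gamma\big(x_0(1-\sigma(-\xi)),\,K\xi,\,W'\big).$$

At $t\in(-1,0)$, the density of $\xi$ is $\frac12\mathbb P(S_a<1+t)=(1+t)^a/(2\,a!)$. Given $S_a$, its density on the positive axis is $1/2$ on an interval that starts at $0$ and has length at least $1$. By $(*)$, $X$ has conditional density

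$$\kappa x^a\mathbf 1_{[0,x_0]}+\tfrac1{2K}\mathbf 1_{[x_0,x_*]}+\text{const}\cdot\mathbf 1_B,\qquad\kappa=\frac1{2\,a!\,x_0^{a+1}}.\tag{8}$$

Let $\bar X=\min(X,x_0)$. Let $1+\alpha''$ estimate $(1-\bar X)^b$ by Lemma 3(b), with $|\alpha''|\le1/N$. Set

$$A=\gamma(1+\alpha'')-\frac{\bar X}{K(a+1)},\qquad\gamma=\frac{c_\star}{p_0\kappa}.$$

Since $c_\star a!\le N^{a+1}$, we have $\gamma\le2(Nx_0)^{a+1}/p_0\le1/2$. Thus $A\in[0,0.99]$ as soon as $K\ge2/\gamma$.

Treat the right zone in the same way, with $a,b$ exchanged, with $1-x_0(1-\sigma(-\xi))$ as first argument of $\Gamma$, and with $\bar X=\min(1-X,x_0)$. For a middle cell, set $X=X_0$. The cell index selects among the three cases.

For $x<x_0$, only the left zone contributes, and $\vartheta(x)=p_0\kappa x^{a+1}/(a+1)$. The density of (6) there is

$$p_0\kappa x^a\Big(\gamma(1-x)^b-\frac x{K(a+1)}\Big)+\frac{p_0\kappa x^{a+1}}{K(a+1)}=f(x).$$

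The same computation applies for $x>1-x_0$.

**Step 4: line 3 in the middle.** The law of $X$ is now fixed for each $K$. Its density in the middle is constant on $\mathcal O(\ell)$ runs, so $\vartheta$ is affine on $\mathcal O(\ell)$ runs there.

When an end zone produces $X$ in the middle, we have $\bar X=x_0$, so the conditional mean of $A$ is constant. By (8), the end zones therefore add to $\mathbb E[A\delta_X]$, in the middle, a multiple of $\mathbf 1_B$ and a density $K^{-1}(w_0\mathbf 1_{[x_0,x_*]}+w_1\mathbf 1_{[x_*,1-x_0]})$ with $w_0,w_1\in[0,\frac12]$. Let $\tau$ be this last density plus $\vartheta/K$. Then $0\le\tau\le2/K$.

Fix $K\ge600$ large enough for both end zones and for $\tau\le f/4$ in the middle. For a middle cell, use (E3) to compute

$$A=\frac{\hat f-\frac16f^*\mathbf 1_B(X)-\tau(X)}{p(X)}.\tag{9}$$

The numerator equals $g(X)(1+\mathcal O(1/N))-\tau(X)$, so $A\in[0,0.99]$.

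By (6) and (9), the output density in the middle is $g$ plus a multiple of $\mathbf 1_B$. The output density on $[0,1]$ is therefore $f$ plus a multiple of $\mathbf 1_B$. Both it and $f$ integrate to $1$, so that multiple is zero.

We used Lemma 3(b), Lemma 4 and (E1)–(E3) a bounded number of times. This gives the stated counts. ∎

### C.3 Proof of Theorem 2

Let $G$ be a scalar generator with $k$ neurons and $s$ seeds.

**Lemma 5.** *The cdf of $G$ is piecewise polynomial of degree at most $s$, with at most $4^{k+s}$ breakpoints.*

*Proof.* Up to null sets, the activation patterns cut the cube into at most $2^k$ polytopes on which $G$ is affine. Each is defined by $k+2s$ inequalities, so it has at most $2^{k+2s}$ vertices. Apply Lemma 2(b). ∎

The cdf of $U_{r:N}$ has degree $N$. An exact generator must therefore use at least $N$ seeds, each with an outgoing weight.

**Lemma 6.** *Let $\kappa>0$ and $T\ge2$. On a compact interval of length at least $\kappa$, suppose that $\kappa\le\phi\le1/\kappa$, that $\phi''\le-\kappa$, and that*

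$$\big|-\ln\mathbb P(G\ge t)-T\phi(t)^2\big|\le\sqrt T.$$

*Then $k\ge\frac14\log_2T-C(\kappa)$.*

*Proof.* We may assume that $T$ is large and $k\le\log_2T$. Rescale the seeds to $U\in[-1,1]^s$. They enter through $k+1$ linear forms, so $G=g(HU)$ with $H$ onto $\mathbb R^{k'}$ and $1\le k'\le k+1$. The space $\mathbb R^{k'}$ is covered by at most $2^k$ closed convex polyhedra on which $g$ is affine.

Take $2^k+1$ equally spaced points spanning the interval. For each point $t$, some polyhedron $P$ satisfies

$$\mathbb P(HU\in P,\ G\ge t)\ge2^{-k}\,\mathbb P(G\ge t).$$

Two points $t_0<t_1$ share the same $P$. Apply Proposition 1 to $\mathcal K_j=P\cap\{g\ge t_j\}$, with a constant multiple of $T$ in place of $T$. We have $\sqrt{a_j}\le\sqrt T\phi(t_j)+\mathcal O_\kappa(1)$. The average of the two sets lies in $\{g\ge\bar t\}$, where $\bar t=(t_0+t_1)/2$. With $\bar\phi=(\phi(t_0)+\phi(t_1))/2$, we obtain

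$$T\phi(\bar t)^2\le T\bar\phi^2+\mathcal O_\kappa(\sqrt T).$$

But $\phi(\bar t)\ge\bar\phi+\kappa(t_1-t_0)^2/8$ and $t_1-t_0\ge\kappa2^{-k}$. Hence $4^{-k}=\mathcal O_\kappa(T^{-1/2})$. ∎

To prove (2), reflect if necessary so that $p=(r-1)/N\in[0,\frac12-\eta]$. Put

$$D_p(t)=p\ln\frac pt+(1-p)\ln\frac{1-p}{1-t}.$$

We have $\mathbb P(U_{r:N}\ge t)=\mathbb P(\mathrm{Bin}(N,t)\le r-1)$. For $p<t<1$, the standard binomial bounds place this between $e^{-ND_p(t)}/(N+1)$ and $e^{-ND_p(t)}$.

The function $\sqrt{D_p}$ has negative second derivative just to the right of $p$. For $p=0$, this holds wherever $D_0<1/2$. For $0<p<1/2$, it follows by Taylor expansion from

$$D_p(p)=D_p'(p)=0,\qquad D_p''(p)>0,\qquad D_p'''(p)=\frac2{(1-p)^2}-\frac2{p^2}<0.$$

A compact interval in $(p,1)$ on which $(\sqrt{D_p})''<0$ also works for nearby values of $p$, by continuity. By compactness of $[0,\frac12-\eta]$, finitely many such intervals and one $\kappa=\kappa(\eta)$ give the conditions of Lemma 6 on $\phi=\sqrt{D_p}$ for every $p$.

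An error of at most $\varepsilon$ in either distance implies

$$\mathbb P(U_{r:N}\ge t+\tfrac1N)-N\varepsilon\le\mathbb P(G\ge t)\le\mathbb P(U_{r:N}\ge t-\tfrac1N)+N\varepsilon.$$

For $\varepsilon\le e^{-C_\eta N}$ with $C_\eta$ and $N$ large, this gives $-\ln\mathbb P(G\ge t)=ND_p(t)+\mathcal O_\eta(\ln N)$ on the interval. Lemma 6 with $T=N$ yields (2). Bounded $N$ is covered by enlarging $C_\eta$. ∎

### C.4 Proof of Proposition 1

**Step 1: tilting.** Let $\Lambda(\theta)=\ln(\sinh\theta/\theta)$. For $x\in(-1,1)$, define $\theta=\theta(x)$ by $\Lambda'(\theta)=x$, and put

$$I(x)=\theta x-\Lambda(\theta),\qquad v(x)=\Lambda''(\theta)=\theta^{-2}-\sinh^{-2}\theta.$$

Then $I'=\theta$ and $I''=1/v$. By Lemma 2(c), $\Lambda''$ decreases on $(0,\infty)$, so

$$I(x)=\int_0^{|\theta|}t\Lambda''(t)\,dt\ge\tfrac12\theta^2v(x).\tag{10}$$

This reads $2II''\ge(I')^2$. So $\sqrt I$ is convex on each side of its minimum at $0$, and hence on $(-1,1)$.

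As $\theta\to\infty$, we have $1-x\sim1/\theta$, $v\sim\theta^{-2}$ and $e^{-I}\sim e/(2\theta)$. By symmetry and continuity,

$$\sqrt{v(x)}\asymp e^{-I(x)}\asymp1-|x|\quad\text{on }(-1,1).\tag{11}$$

For $x\in(-1,1)^s$, write $I(x)=\sum_iI(x_i)$ and $\theta(x)=(\theta(x_i))_i$. Define the log-concave product law $\mathbb P_x$ by

$$\frac{d\mathbb P}{d\mathbb P_x}(u)=e^{-I(x)-\theta(x)\cdot(u-x)}.\tag{12}$$

Under $\mathbb P_x$, the vector $HU$ has mean $Hx$ and covariance $\Sigma_x=H\operatorname{diag}(v(x_i))H^{\top}$.

**Step 2: the two given sets.** Let $x^j$ minimize $I$ on the convex set $\{x\in(-1,1)^s:Hx\in\mathcal K_j\}$. The minimum exists because $I$ tends to infinity at the boundary of the cube. Optimality gives $\theta(x^j)\cdot(u-x^j)\ge0$ on that set, so

$$e^{-a_j}\le e^{-I(x^j)}\,\mathbb P_{x^j}(HU\in\mathcal K_j).$$

Thus $I(x^j)\le a_j$, and the last probability is at least $e^{-T}$.

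Put $\Sigma_j=\Sigma_{x^j}$, $R=(T+2)\sqrt k$ and

$$D_j=\{y\in\mathcal K_j-Hx^j:\ |\Sigma_j^{-1/2}y|\le R\}.$$

This convex set contains $0$. By the tail bound of Lemma 1, the restriction to radius $R$ removes at most half of the tilted probability. The upper density bound then gives

$$a_j\ge I(x^j)+\tfrac12\ln\det\Sigma_j-\ln\operatorname{vol}D_j-Ck\ln(kT).\tag{13}$$

**Step 3: the average set.** Let $\bar x=(x^0+x^1)/2$ and $\bar\Sigma=\Sigma_{\bar x}$. Since $1-|\bar x_i|\ge(1-|x_i^j|)/2$, (11) gives

$$v(\bar x_i)\ge c^2v(x^j_i),\quad\text{and so}\quad\bar\Sigma\succeq c^2\Sigma_j.\tag{14}$$

Let $\lambda=\min(\frac12,\frac c{18R})$. Then $H\bar x+\lambda D_j\subset(\mathcal K_0+\mathcal K_1)/2$, and $\bar\Sigma^{-1/2}\lambda D_j$ lies in the ball of radius $1/18$.

Under $\mathbb P_{\bar x}$, put $Z=\bar\Sigma^{-1/2}H(U-\bar x)$ and $\Theta=\theta(\bar x)\cdot(U-\bar x)$. Let $Z'$ be the normalized residual of the linear regression of $\Theta$ on $Z$. If that residual vanishes, let $Z'$ be an independent standard Gaussian. Then $(Z,Z')$ is isotropic and log-concave, and $\Theta$ is a linear form in it. By (10), $\operatorname{Var}\Theta\le2I(\bar x)\le2T$.

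Consider the event $\{Z\in\bar\Sigma^{-1/2}\lambda D_j,\ |Z'|\le1/18\}$. On it, $|(Z,Z')|\le1/9$, so $|\Theta|\le\sqrt T$. By Lemma 1, its tilted probability is at least $C^{-k}\lambda^k\operatorname{vol}(D_j)/\sqrt{\det\bar\Sigma}$. Writing $\bar a$ for the left side of (3), we get from (12) that

$$\bar a\le I(\bar x)+\tfrac12\ln\det\bar\Sigma-\ln\operatorname{vol}D_j+\sqrt T+Ck\ln(kT).\tag{15}$$

**Step 4: the determinants.** By the Cauchy–Binet formula,

$$\det\Sigma_x=\sum_{|S|=k}\det(H_S)^2\prod_{i\in S}v(x_i),$$

where $H_S$ consists of the columns indexed by $S$. So $\det\bar\Sigma/\det\Sigma_j\le\prod_{i\in S^j}v(\bar x_i)/v(x_i^j)$ for some set $S^j$ of size $k$. By (14), enlarging $S^j$ to $S=S^0\cup S^1$ costs a factor of at most $C^k$. Now (11) gives

$$\tfrac12\ln\frac{\det\bar\Sigma}{\det\Sigma_j}\le\sum_{i\in S}\big(I(x^j_i)-I(\bar x_i)\big)+Ck.$$

Put $J(x)=\sum_{i\notin S}I(x_i)$ and $E=\sqrt T+Ck\ln(kT)$. Subtracting (13) from (15) yields

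$$\bar a\le J(\bar x)+\big(a_j-J(x^j)\big)+E\qquad(j=0,1).$$

Let $\rho=\min_j(a_j-J(x^j))$, which is nonnegative. The function $\sqrt{J+\rho}$ is convex, because it is the Euclidean norm of a vector of nonnegative convex functions. Its value at $x^j$ is at most $\sqrt{a_j}$. Therefore

$$\bar a\le J(\bar x)+\rho+E\le\Big(\frac{\sqrt{a_0}+\sqrt{a_1}}2\Big)^2+E.\qquad∎$$

### C.5 Proof of Theorem 3

By reflection, it suffices to generate the $d$ smallest OS. Assume that $N$ is large, and use the notation of Appendix C.2 with $r=d$. We first allow threshold units $\mathbf 1\{\cdot>0\}$.

Write $x=U_{d:N}$, and let $y\in[0,1]^a$ be the sorted vector of smaller values, with $\max y=0$ if $a=0$. All densities below are relative to $a!$ times Lebesgue measure on the set where $y$ is sorted. The target density is

$$F(x,y)=c_\star(1-x)^b\,\mathbf 1\{\max y\le x\}.$$

**Default sample.** Draw $x$ uniformly from $B$, and obtain $y$ by sorting $a$ uniforms on $[0,q^{I+2}]$. Its density $D$ satisfies

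$$\beta_0D=\tfrac16f^*\mathbf 1_B(x)\,q^{-a(I+2)}\,\mathbf 1\{\max y\le q^{I+2}\}\le\big(\tfrac12+\mathcal O(1/N)\big)F,$$

by (7) and $q^{-2a}=1+\mathcal O(1/N)$.

**Trials.** Draw $X_0\sim p$ and build $(x,y)$ as follows. Here $P$ denotes the resulting density.

- In the middle, put $x=X_0$ and sort $a$ uniforms on $[0,q^I]$. Then $P=p(x)q^{-aI}$ and $F/P\le(1+\mathcal O(1/N))f/p\le2$.
- In the left zone, sort $d$ uniforms on $[0,x_0]$. Then $P=p_0d\,x_0^{-d}$ and $F/P\le(Nx_0)^d/p_0\le1$.
- In the right zone, put $x=1-x_0S_{b+1}$, sort $a$ uniforms on $[0,1]$, and fail if $S_{b+1}>1$. Then $P=p_0(1-x)^b/(b!\,x_0^{b+1})$. The ratio $F/P$ is $\mathbf 1\{\max y\le x\}$ times a constant that is at most $(Nx_0)^{b+1}/p_0\le1$.

Replace the factor $(1-x)^b$ of $F$ by $q^{bJ}(1+\alpha')$ in the middle, and by $1+\alpha''$ in the left zone. In every zone we then have an unbiased estimator $A\in[0,3]$ of $(F-\beta_0D)/P$.

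Accept with probability $\lambda A$, where $0<\lambda\le1/3$. A trial succeeds with probability $\lambda(1-\beta_0)$. Given success, its density is $(F-\beta_0D)/(1-\beta_0)$.

Since $\beta_0\in[\frac1{18},\frac12]$ and $(5/6)^{16}<1/18$, we can choose $\lambda$ so that $(1-\lambda(1-\beta_0))^{16}=\beta_0$. Run 16 independent trials. Return the first success, or an independent default sample if all fail. The output density is exactly $F$.

Sorting costs $\mathcal O(d\ln N)$ units by Lemma 2(a). Scaling the coordinates by $q^I$ costs $\mathcal O(d\ln N)$ by (E1). Everything else costs $\mathcal O(d+\ln N)$.

**Removing thresholds.** Following Bailey and Telgarsky [2018], replace each threshold by a ramp of slope $n$. For each value of the seeds, induction over the units shows that nothing changes once $n$ is large. The probability of any change thus tends to $0$. Finally, clip the outputs to $[0,1]$ and take running maxima, using $\mathcal O(d)$ more neurons. ∎

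### C.6 Proof of Theorem 4

**Upper bounds.** Fix an integer $1\le n\le L$, and let $T$ be the power of two in $[2L,4L)$. Let $M=2^\ell$ be minimal such that $\delta=T/M$ satisfies

$$2\delta(2n)^{C_0}\le1/T\qquad\text{and}\qquad\delta^n\le\varepsilon^2.$$

Then $\ell=\mathcal O(L/n+\ln L)$. On cell $i$, with $u=Mx-i$, define

$$f(x)=c_\star e^{-i\delta}\sum_{j=0}^n\frac{(-\delta u)^j}{j!},$$

where $c_\star$ now normalizes this $f$. Then $f(x)=Te^{-Tx}(1+\mathcal O(\varepsilon^2))$. If $X$ has density $f$, then $TX$ is within $\mathcal O(T\varepsilon^2)\le\varepsilon$ of $\mathrm{Exp}(1)$ in $\mathcal W_1$.

We generate $f$ exactly. Lemma 3(b) gives an unbiased estimator $\hat f=c_\star e^{-i\delta}(1+\alpha)$ with $|\alpha|\le1/T$. Take $B=[0,1/T)$ and $g=f-\frac T6\mathbf 1_B$. Then $f/2\le g\le f$ and $\int g=5/6$. The cell suprema of $g$ are monotone on $B$ and on its complement.

Define $p$ as in Step 2 of Appendix C.2, with $T$ in place of $N$ and no end zones. Put $X=X_0$ and $\tau=\vartheta/K$, with $K\ge600$ so large that $\tau\le f/4$. Define $A$ by (9), with $T$ in place of $f^*$. As in Step 4, $A\in[0,0.99]$ and Algorithm 1 has output density $f$.

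This generator has $\mathcal O(\ell)$ neurons, $\mathcal O(n+\ell)$ weights and at most $C_1n$ seeds, for an absolute $C_1$. For $s\ge C_1$, the choice $n=\lfloor\min(s/C_1,L)\rfloor$ gives the upper bound in (4). The choice $n=\lceil\sqrt L\rceil$ gives $\mathcal O(\sqrt L)$ weights, seeds and neurons.

For $s<C_1$, apply the binary search (E2) to one seed $W$, using thresholds, with $q=e^{-\varepsilon/4}$ and $2^\ell\asymp\varepsilon^{-2}$. The output $\varepsilon I/4$ is within $\varepsilon/2$ of $-\ln W$ in $L_1$. Clipping it and using steep enough ramps gives error at most $\varepsilon$ with $\mathcal O(L)$ neurons.

**Lower bounds.** Let $G$ be within $\varepsilon$ of $\mathrm{Exp}(1)$. For $t\in[\frac14,\frac12]$,

$$e^{-Lt-1}-\varepsilon\le\mathbb P(G\ge Lt)\le e^{-Lt+1}+\varepsilon.$$

Lemma 6, applied to $G/L$ with $T=L$ and $\phi(t)=\sqrt t$, gives $k\ge\frac14\log_2L-C$.

Next, by Lemma 5, the cdf of $G$ is a polynomial of degree at most $s$ on a subinterval of $[0,1]$ of length $(s+2)w$, where $w=1/((s+2)(4^{k+s}+1))$. Let $\Delta$ be the difference of the two cdfs, so that $\int|\Delta|\le\varepsilon$.

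Take the $(s+1)$-th finite difference of $\Delta$ with step $w$, starting at a point $t$ within distance $w$ of the left end of that subinterval. The polynomial part cancels, and what remains has modulus

$$e^{-t}(1-e^{-w})^{s+1}\ge e^{-1}(w/2)^{s+1}.$$

Integrating over $t$ gives $2^{s+1}\varepsilon\ge e^{-1}w(w/2)^{s+1}$. Taking logarithms,

$$L\le Cs(k+s).$$

This yields $k\ge cL/s-s$ and $k+s\ge c\sqrt L$. After deleting unused seeds and neurons, each remaining one has an outgoing weight. The number of weights is therefore also at least $c\sqrt L$. ∎
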